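# A Short Proof of Funnel Invariance for Data-Guided Regulation under Corrected Hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Rahimi and Mesbahi asserts that their DG-RAN algorithm keeps a rapidly-regularizable nonlinear system inside a quadratic funnel when the sampling interval satisfies a certain bound. That statement is false as printed: we give systems that leave the funnel for every sampling interval. We then give a short proof of a corrected theorem for the same algorithm, with an explicit sampling bound.

Like the original argument, the proof assumes exact disturbance increments and a visible disturbance with nonsingular linear dynamics. It also requires an initial state strictly inside the funnel, feasibility of the regularizability matrix inequality at level at most one, and no aliasing. If the visible disturbance spans more than one dimension, the inputs must be bounded. The proof rests on one evaluation of the matrix inequality and on the exactness of the estimate after finitely many samples. It needs no analysis of the intermediate estimates.

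## I. Nomenclature

| Symbol | Meaning |
|---|---|
| $M^\top$, $M^\dagger$, $\mathcal R(M)$ | transpose, pseudoinverse and range of $M$ |
| $\Pi_W$ | orthogonal projection onto a subspace $W$ |
| $\lVert\cdot\rVert$ | Euclidean norm, or the induced matrix norm |
| $M\preceq0$ | $M$ is symmetric and negative semidefinite |
| $\ln M$, $M^s$ | principal logarithm, and $\exp(s\ln M)$ |
| $a_+$ | $\max\{a,0\}$ |
| $\delta t$ | sampling interval |

## II. Introduction

A vehicle that learns an unknown wind in flight has to respect its constraints before the learning is finished. These constraints are often expressed by a funnel, a moving set around a nominal trajectory that the state must not leave. For known models, funnels can be computed by sum-of-squares programming [2] or by linear matrix inequalities (LMIs) [3, 4]. They have also been synthesized from data for discrete-time plants [5].

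Another line of work controls the learning transient by making it short. Karafyllis and Krstic [6] combine a finite-time identifier with a controller designed for known parameters. Capone et al. [7] sample fast enough that the necessary data arrive before the state can leave a safe set. For linear dynamics, the exactness of dynamic mode decomposition on an invariant data subspace is established in [8], and aliasing in the matrix logarithm is studied in [9].

The closest work is that of Rahimi and Mesbahi [1], who build on the data-guided regulator of [10]. Their algorithm, Data-Guided Regulation for Adaptive Nonlinear Control (DG-RAN), estimates a linear disturbance model from one trajectory and computes a feedforward correction from an LMI. They call two results main theorems. The first [1, Theorem 7] says that solvability of the LMI program makes the system "rapidly-regularizable." The second [1, Theorem 12] says that DG-RAN keeps such a system in its funnel when $\delta t\le\ell_\theta$, for a certain threshold $\ell_\theta$. The argument uses a modal induction, Vandermonde matrices, and a joint Lyapunov function for the state and the estimation error. We know of no other proof.

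Neither statement can be proved as printed. The first omits the condition that the optimal level be at most one. The second fails even when that condition holds, because DG-RAN applies no correction until it has two increments of data.

### A. Statement of contribution

1. We prove the first theorem, with the level condition restored, by evaluating its LMI at one vector (Theorem 4).
2. We prove a corrected form of the second (Theorem 8). It assumes exact increments, nonsingular linear dynamics for the visible disturbance, LMI level at most one, no aliasing, and an initial margin proportional to $\delta t$. Inputs must be bounded unless the visible disturbance is one-dimensional.
3. We refute both printed statements, and show that the margin, the level condition and the nonsingularity cannot be dropped.

The ingredients are known. The evaluation in Theorem 4 is the elementary direction of the S-procedure [11], and its boundary argument is Nagumo's [12]. Lemma 7 combines an identity from the proof of [1, Lemma 9] with the exactness principle of [8]. Splitting time at the end of learning follows the idea of [6, 7]. What is new is the counterexamples, the corrected statement, and the observation that these tools suffice for it.

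### B. Outline

Section III describes the system and its funnel. Section IV treats a known disturbance, and Section V treats DG-RAN. The counterexamples are in Section VI, and Section VII concludes.

## III. Problem Statement

Consider
$$
\dot x=f(x,u)+d(t),\qquad d=F\dot\theta,\qquad \dot\theta=\tilde S\theta,\qquad t\in[0,t_f], \tag{1}
$$
where $f$ and $F$ are known, while $\tilde S$ and $\theta(0)$ are not. Let $(\bar x,\bar u)$ be a trajectory of the undisturbed system, and set
$$
\eta=x-\bar x,\qquad u=\bar u+K(t)\eta+z(t).
$$
The gain $K$ is designed offline, and the *correction* $z$ is computed online.

As in [1], the nonlinearity is represented by matrices $E,G,H$ and a function $\phi$. Let $A,B$ be the Jacobians of $f$ along the nominal trajectory. Put $A_{cl}=A+BK$, $C=H+GK$ and $\bar q=H\bar x+G\bar u$. Then
$$
\dot\eta=A_{cl}\eta+E\,\delta p+\vartheta,\qquad \vartheta=Bz+E\,\delta\tilde p+d, \tag{2}
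$$
where
$$
\delta p=\phi(t,\bar q+C\eta)-\phi(t,\bar q),\qquad
\delta\tilde p=\phi(t,\bar q+C\eta+Gz)-\phi(t,\bar q+C\eta).
$$
In terms of $f$,
$$
\vartheta=f(\bar x+\eta,\bar u+K\eta+z)-f(\bar x+\eta,\bar u+K\eta)+d. \tag{3}
$$

### A. The Offline Funnel

For a positive definite $Q(t)$, define
$$
V=\eta^\top Q^{-1}\eta,\qquad \mathcal E(t)=\{\eta: V\le1\},\qquad N=A_{cl}Q+QA_{cl}^\top-\dot Q.
$$
The funnel synthesis of [3], restated as [1, Problem 4], supplies $Q$, $K$ and scalars $\alpha,\gamma>0$, $\lambda_0\ge0$ such that
$$
\begin{bmatrix}N+\alpha Q+\lambda_0\gamma^2QC^\top CQ&E\\E^\top&-\lambda_0I\end{bmatrix}\preceq0,
\qquad \|\delta p\|\le\gamma\|C\eta\|\ \text{ on }\mathcal E(t). \tag{4}
$$
It also ensures $\mathcal E(t)\subseteq\mathcal X_{\mathcal F}$ and $K\mathcal E(t)\subseteq\mathcal U_{\mathcal F}$, where these are the feasible sets of state and input deviations.

Call $z$ *admissible* at time $t$ if $z+K\mathcal E(t)\subseteq\mathcal U_{\mathcal F}$. Zero is admissible, and every admissible $z$ lies in $\mathcal U_{\mathcal F}$.

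**Assumption 1.** Throughout, $f$ is locally Lipschitz, $\bar u$ and $K$ are piecewise continuous, and $Q$ is continuous and piecewise $C^1$. Corrections are bounded measurable functions of time. Differential relations are understood almost everywhere.

Along (2),
$$
\dot V=\eta^\top Q^{-1}NQ^{-1}\eta+2\eta^\top Q^{-1}(E\,\delta p+\vartheta). \tag{5}
$$
Evaluating the quadratic form in (4) at $(Q^{-1}\eta,\delta p)$ therefore gives
$$
\dot V\le-\alpha V+2\eta^\top Q^{-1}\vartheta\le2\sqrt V\,\|Q^{-1/2}\vartheta\|\qquad\text{on }\mathcal E(t). \tag{6}
$$

## IV. Certifying Rapid Regularizability

We recall the definition and the program of [1], and then prove the result for a known disturbance.

**Definition 2.** The system is *rapidly-regularizable* if, for some correction $z=\tilde K_*(t)\theta(t)$, every solution starting in $\mathcal E(0)$ satisfies
$$
\eta(t)\in\mathcal E(t),\qquad K(t)\eta(t)+z(t)\in\mathcal U_{\mathcal F} \tag{7}
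$$
on $[0,t_f]$.

Since $Q$ is fixed, the program in [1, Theorem 7] can be posed separately at each time.

**Problem 3.** Given $t$ and a vector $d$, minimize the *level* $\sigma$ over admissible $z$ and positive $\beta,\nu,\lambda,\tilde\gamma$, subject to $\|\delta\tilde p\|\le\tilde\gamma\|Gz\|$ on $\mathcal E(t)$ and
$$
\mathcal M:=\begin{bmatrix}
N+\lambda Q+\beta QC^\top CQ&\gamma E&\nu\tilde\gamma E&Bz+d&0\\
\gamma E^\top&-\beta I&0&0&0\\
\nu\tilde\gamma E^\top&0&-\nu I&0&0\\
(Bz+d)^\top&0&0&-\lambda\sigma&(Gz)^\top\\
0&0&0&Gz&-\nu I
\end{bmatrix}\preceq0. \tag{8}
$$

In [1] the variable is a gain $\tilde K$ with $z=\tilde K\theta$. When $\theta\ne0$, every vector $z$ has this form.

**Theorem 4.** *Suppose that for each $t\in[t_1,t_f]$ the correction $z(t)$ is feasible in Problem 3 for the true disturbance $d(t)$, with $\sigma(t)\le1$. Then $\eta(t_1)\in\mathcal E(t_1)$ implies (7) on $[t_1,t_f]$. In particular, if this holds with $t_1=0$ and $z=\tilde K_*\theta$, the system is rapidly-regularizable.*

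*Proof.* For $\eta\in\mathcal E(t)$, take
$$
\chi=\Big(Q^{-1}\eta,\ \frac{\delta p}{\gamma},\ \frac{\delta\tilde p}{\nu\tilde\gamma},\ 1,\ \frac{Gz}{\nu}\Big).
$$
Multiplying out and using (5),
$$
0\ge\chi^\top\mathcal M\chi
=\dot V+\lambda(V-\sigma)
+\beta\Big(\|C\eta\|^2-\frac{\|\delta p\|^2}{\gamma^2}\Big)
+\frac1\nu\Big(\|Gz\|^2-\frac{\|\delta\tilde p\|^2}{\tilde\gamma^2}\Big).
$$
The last two terms are nonnegative, so $\dot V\le0$ wherever $V=1$.

By Assumption 1, $\dot V$ is a Lipschitz function of $\eta$ on $\{V\le2\}$, uniformly in $t$. A point with $1\le V\le2$ lies within $\|Q^{1/2}\|(V-1)$ of the boundary point $\eta/\sqrt V$. Hence $\dot V\le L(V-1)$ at such points, for a constant $L$.

A solution leaving the funnel would have $V(s)=1$ and $1<V\le2$ on some interval $(s,s']$. On $[s,s']$ the function $e^{-Lt}(V-1)$ would start at zero and be nonincreasing, which is a contradiction. The input constraint follows from admissibility. ∎

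## V. Data-Guided Regulation with an Unknown Disturbance

DG-RAN works from the increments
$$
y_n=F^\dagger\Big(x(n\delta t)-x((n-1)\delta t)-\int_{(n-1)\delta t}^{n\delta t}f(x,u)\,ds\Big),\qquad n\ge1. \tag{9}
$$

**Assumption 5.** The increments (9) are available exactly.

The implementation in [1] uses the trapezoidal rule for the integral, and the analysis there discards the resulting error. Assumption 5 is that same idealization.

Starting from $\mathcal Z_0=[y_1]$ and $\mathcal Y_2=[y_2]$, the algorithm forms, for $n\ge3$,
$$
\begin{aligned}
\mathcal Z_{n-2}&=\big[\,\mathcal Z_{n-3},\ \ y_{n-1}-\mathcal Z_{n-3}\mathcal Z_{n-3}^\dagger y_{n-1}\,\big],\\
\mathcal Y_n&=\big[\,\mathcal Y_{n-1},\ \ y_n-\mathcal Y_{n-1}\mathcal Z_{n-3}^\dagger y_{n-1}\,\big].
\end{aligned} \tag{10}
$$

**Algorithm 1 (DG-RAN [1]).** Apply $z=0$ on $[0,2\delta t)$. For $n\ge2$ and $t\in[n\delta t,(n+1)\delta t)$, set
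$$
\hat S_n=\mathcal Y_n\mathcal Z_{n-2}^\dagger,\qquad
\hat\theta(t)=\hat S_n^{\,t/\delta t}(\hat S_n-I)^\dagger y_1,\qquad
\hat d(t)=\frac1{\delta t}F\ln(\hat S_n)\hat\theta(t). \tag{11}
$$
Apply the correction $z=\tilde K(t)\hat\theta(t)$ that solves Problem 3 for $\hat d(t)$.

Some details are left open in [1], and we fix them as follows.

- When $\hat S_n$ is singular, its logarithm and real powers are taken on $\mathcal R(\hat S_n)$.
- If an update is undefined, any admissible correction, such as zero, may be applied.
- The solver need only return an admissible correction that has level at most one whenever such a level is feasible. Any minimizer does so.
- Updates do not stop before $n=k+1$, with $k$ defined next.

The data depend only on the *visible disturbance* $w=F^\dagger F\dot\theta$, which satisfies $d=Fw$. Put
$$
W=\operatorname{span}\{w(t):0\le t\le t_f\},\qquad k=\dim W\le\operatorname{rank}F.
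$$
If $k=0$ there is no disturbance to correct, so we take $k\ge1$.

**Assumption 6.** There is an invertible linear map $\Lambda:W\to W$ with $\dot w=\Lambda w$. We write $\omega$ for the largest value of $|\operatorname{Im}\mu|$ over its eigenvalues $\mu$.

This covers the modal setting of [1, Lemma 9], on which the argument for [1, Theorem 12] relies. There, $\theta(0)$ is a combination of eigenmodes, each lying in $\mathcal R(F^\top)$ or its orthogonal complement. The projection $F^\dagger F$ removes the modes of the second kind, and differentiation removes the constant ones. Thus one may take $\Lambda=\tilde S|_W$. Assumption 6 also allows Jordan blocks.

### A. Exactness of the DG-RAN Estimate

**Lemma 7.** *Let Assumptions 5 and 6 hold, and let $\omega\,\delta t<\pi$. For every $n\ge k+1$, the estimates (11) satisfy $\hat\theta(t)\ne0$ and $\hat d(t)=d(t)$.*

*Proof.* Let $S=e^{\delta t\Lambda}$, acting on $W$. By (9), $y_n$ is the integral of $w$ over the $n$th sampling interval. Thus
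$$
y_n=S^{n-1}y_1,\qquad y_1=(S-I)\Lambda^{-1}w(0).
$$
The eigenvalues of $\delta t\Lambda$ are nonzero and have imaginary parts in $(-\pi,\pi)$. Hence $S-I$ is invertible and $\ln S=\delta t\Lambda$. The principal logarithm, exponential and inverse of a matrix are polynomials in that matrix [13, Chapter 1]. So
$$
w(t)=e^{t\Lambda}\Lambda(S-I)^{-1}y_1
$$
is a polynomial in $S$ applied to $y_1$. By the Cayley–Hamilton theorem, $y_1,\dots,y_k$ span $W$.

Since $y_n=Sy_{n-1}$, induction in (10) gives $\mathcal Y_n=S\mathcal Z_{n-2}$ and $\mathcal R(\mathcal Z_{n-2})=\operatorname{span}\{y_1,\dots,y_{n-1}\}$. For $n\ge k+1$, it follows that
$$
\hat S_n=S\mathcal Z_{n-2}\mathcal Z_{n-2}^\dagger=S\,\Pi_W.
$$
Then $\hat S_n-I$ equals $S-I$ on $W$ and $-I$ on $W^\perp$, so it is invertible. Substituting in (11),
$$
\hat\theta(t)=e^{t\Lambda}(S-I)^{-1}y_1=\Lambda^{-1}w(t)\ne0,\qquad \hat d(t)=F\Lambda\hat\theta(t)=d(t).\qquad∎
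$$

### B. Invariance of the Funnel under DG-RAN

Define
$$
b_0=\max_t\|Q^{-1/2}d\|,\qquad b_1=\sup_{t,\eta,z}\|Q^{-1/2}\vartheta\|,
$$
where $t\in[0,t_f]$, $\eta\in\mathcal E(t)$, and $z$ is admissible at $t$. Then $0<b_0\le b_1$. By (3), $b_1$ is finite when $\mathcal U_{\mathcal F}$ is bounded. When $k=1$, all terms containing $b_1$ below are omitted.

**Theorem 8.** *Let Assumptions 1, 5 and 6 hold, and let $\mathcal U_{\mathcal F}$ be bounded if $k\ge2$. Suppose that, at every $t\in[0,t_f]$, Problem 3 for the true disturbance is feasible with $\sigma\le1$. If $V(0)<1$, $\omega\,\delta t<\pi$ and*
$$
\delta t\le\frac{1-\sqrt{V(0)}}{2b_0+(k-1)b_1}, \tag{12}
$$
*then DG-RAN satisfies the state and input constraints (7) on all of $[0,t_f]$.*

*Proof.* Put $t_*=(k+1)\delta t$ and $\rho=\sqrt V$. By (6), $\dot\rho\le\|Q^{-1/2}\vartheta\|$ whenever $0<\rho\le1$. The correction is zero before time $2\delta t$ and admissible afterwards. So, for $t\le t_*$ and until $\rho$ first reaches one,
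$$
\rho(t)\le\rho(0)+b_0\min\{t,2\delta t\}+b_1(t-2\delta t)_+ .
$$
The right side is strictly increasing, and by (12) it is at most one at $t_*$. Hence $\rho$ cannot reach one before $t_*$, and (7) holds on $[0,\min\{t_*,t_f\}]$.

From $t_*$ onward, Lemma 7 shows that the algorithm solves Problem 3 for the true disturbance. Its correction therefore has level at most one, and Theorem 4 with $t_1=t_*$ gives (7) on $[t_*,t_f]$. ∎

**Remark 9.** The quantities $k,\omega,b_0,b_1$ may be replaced by upper bounds, so $\delta t$ can be chosen from prior bounds on the disturbance. The proof never examines an estimate made before $t_*$. For this reason it needs neither the feasibility result for partial estimates [1, Theorem 11] nor a Lyapunov function for the estimation error.

## VI. Counterexamples

The threshold $\ell_\theta$ in [1, Theorem 12] is a quotient of two vectors, so it needs an interpretation. Its denominator is the unidentified part of $\dot\theta$. With a single mode, as in Examples 10 and 11, this vanishes from the first update onward. The bound, cleared of its denominator, then imposes no restriction. These examples fail for *every* $\delta t>0$, so no other positive value of $\ell_\theta$ would repair the statement.

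All the examples use the plant
$$
\dot x=-x+u+d,\qquad \bar x=\bar u=0,\qquad \mathcal X_{\mathcal F}=[-1,1],\qquad \mathcal U_{\mathcal F}=[-R,R],
$$
with $E,G,H,\phi$ all zero. The pair $Q=1$, $K=0$ satisfies (4) with $\alpha=1$. It is an optimal funnel because it fills $\mathcal X_{\mathcal F}$.

Here (8) reduces to
$$
\begin{bmatrix}\lambda-2&z+d\\z+d&-\lambda\sigma\end{bmatrix}\preceq0.
$$
For a given $z$, the least level is $(z+d)^2$, attained at $\lambda=1$. For $d\ge0$, the unique optimal correction is thus $z=-\min\{d,R\}$. We let the algorithm use exact increments and this exact minimizer.

**Example 10 (the initial margin is needed).** Let $F=\tilde S=1$, $d=\theta=ce^t$, $t_f=1$ and $R=ce$, with $c>1$. The correction $z=-\theta$ has level zero, so the system is rapidly-regularizable. The modal hypotheses of [1, Lemma 9] also hold. Until time $2\delta t$, DG-RAN applies $z=0$, and
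$$
\eta(t)=\eta(0)e^{-t}+c\sinh t.
$$
For $c=2$ and $\eta(0)=1\in\mathcal E(0)$, this equals $e^t$. The state leaves the funnel immediately, whatever $\delta t$ is. This refutes [1, Theorem 12]. The exit precedes every estimate, so it does not depend on Assumption 5 or on our conventions.

For $\eta(0)=0$, the state leaves whenever $\delta t>1/(2c)$, since $\sinh t\ge t$. Condition (12) reads $\delta t\le1/(2ec)$. On this family, (12) is therefore sharp to within a factor of $e$.

**Example 11 (Definition 2 cannot replace the level condition).** Let $F=\tilde S=R=1$, $t_f=4$ and $d=\theta=ce^t$, with $c=3.9e^{-4}$. The gain $\tilde K_*=-1/\theta(t)$ gives $z\equiv-1$. For any $\eta(0)\in[-1,1]$ it yields
$$
-1\le\eta(t)\le2e^{-t}-1+c\sinh t.
$$
The upper bound is convex on $[0,4]$, equals $1$ at $t=0$, and is below $0.99$ at $t=4$. So the system is rapidly-regularizable.

By Lemma 7, DG-RAN applies first $z=0$ and then $z=-\min\{d,1\}$. In both phases $z+d\ge(d-1)_+$. Starting from $\eta(0)=0$,
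$$
\eta(4)\ge\int_0^4e^{-(4-s)}(d(s)-1)_+\,ds=\cosh(\ln3.9)-1>1.07
$$
for every $\delta t$. Thus [1, Theorem 12] fails even from the center of the funnel.

**Example 12 (invertibility of $\Lambda$ is needed).** Let $F=[\,1\ \ 0\,]$, $\tilde S=\left[\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right]$, $\theta(t)=(2t,2)^\top$, $R=2$ and $t_f=1$. Then $d\equiv2$ and $\Lambda=0$, and the correction $z=[\,0\ \ {-1}\,]\theta$ has level zero.

Every increment equals $(2\delta t,0)^\top$, so $\hat S_n=\operatorname{diag}(1,0)$ and $(\hat S_n-I)^\dagger y_1=0$. Hence $\hat\theta=0$, and DG-RAN applies $z\equiv0$. From $\eta(0)=0$ we get $\eta(1)=2(1-e^{-1})>1$ for every $\delta t$.

**Example 13 (Theorem 4 needs the level condition).** Let $F=\tilde S=R=t_f=1$ and $d=\theta=2e^t$. Problem 3 is solved at every time by $z=-1$ and $\sigma=(2e^t-1)^2$, so the printed hypothesis of [1, Theorem 7] holds. Yet every admissible correction and every $\eta(0)\in[-1,1]$ give
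$$
\eta(1)\ge-1+2\sinh1>1.
$$
The system is not rapidly-regularizable.

## VII. Conclusion

The invariance theorem for DG-RAN is false in its printed form. Under the hypotheses of Theorem 8, invariance follows from two facts: the estimate is exact after $k+1$ increments, and the state cannot reach the funnel boundary sooner.

We have not shown that bounded inputs are necessary when $k\ge2$. We also make no claim about quadrature error or measurement noise, which would require a study of the conditioning of (10).
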